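# The Capacity Cost of Selecting a Deep Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that agrees at every instance with at least an $\alpha$ fraction of a posterior has at most $1/\alpha$ times the error of the Gibbs classifier, under every data distribution. Such a deep classifier need not exist in the hypothesis class. We ask how far the class must be enlarged to contain one for every posterior.

Fix $0<\alpha<1/2$. For every binary class with VC dimension $d$ and finite dual VC dimension $d^*\ge2$, we show that the least VC dimension of such an enlargement lies between $\Omega(d+d^*/\log d^*)$ and $O(dd^*\log d^*)$. The worst case over classes of VC dimension at most $d$ lies between $\alpha2^{d-1}$ and $O(d^22^d)$. An exponential increase already occurs for Boolean decision stumps.

The same method applies to margins. For any fixed $0<\gamma<1$, a class that fits all samples separable with margin $\gamma$ on the unit sphere of $\mathbb R^n$ has VC dimension $\Omega(n/\log n)$. This answers a question of Alon, Hanneke, Holzman and Moran in the negative, and is optimal up to the logarithm.

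**Keywords:** classification, predicate depth, dual VC dimension, margins, partial concept classes

## 1. Introduction

Bayesian and PAC-Bayesian learning produce a posterior over hypotheses, while an application usually calls for one deterministic classifier. Gilad-Bachrach and Burges (2013) studied the passage from the first to the second. They defined the *predicate depth* of a classifier as the smallest posterior mass that agrees with it at any instance. A classifier of depth $\alpha$ has at most $1/\alpha$ times the error of the Gibbs classifier, and therefore inherits its generalization bounds.

This makes the existence of deep classifiers the central issue. For linear classifiers with a log-concave posterior, they showed that the posterior mean has depth at least $1/e$. In general, however, every member of the class can be shallow. The Bayes classifier always has depth at least $1/2$, but it is an ensemble and may be much more complex than its members.

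One may hope for a compromise: enlarge the class moderately, once, so that it contains a classifier of constant depth for every posterior. There is considerable freedom in doing so. A deep classifier has to follow the posterior only where the vote is nearly unanimous. All its other predictions can be chosen to keep the enlarged class simple.

We show that this freedom is of little help. The controlling quantity is the *dual* VC dimension $d^*$, which can be exponential in the VC dimension. For every class with $2\le d^*<\infty$, any enlargement that provides depth $\alpha\le1/2$ for all posteriors has VC dimension $\Omega(\alpha^5d^*/\log d^*)$. No assumption is made on the form of the added classifiers or on the time needed to find them. For example, the $n$ coordinate functions on the Boolean cube have VC dimension $\lfloor\log_2n\rfloor$. Any fixed positive depth requires VC dimension $\Omega(n/\log n)$, which is almost that of all weighted majority votes.

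The result also bears on margins. Margin bounds do not depend on the ambient dimension. Alon et al. (2021) asked whether they can be explained by a fixed class, with VC dimension bounded in terms of the margin, that fits every sample separable with that margin. We show that for any fixed margin in $(0,1)$, such a class on the unit sphere of $\mathbb R^n$ needs VC dimension $\Omega(n/\log n)$. Homogeneous halfspaces achieve $n$.

Section 2 defines the capacity cost of depth, bounds it, and shows that the upper bound is nearly attained. Section 3 proves the main technical step, a coupling that moves a random instance close to a hidden vector while almost preserving the expected prediction of a simple classifier. Earlier work is discussed in Section 4. Table 1 collects the notation.

| Symbol | Description |
|---|---|
| $\mathcal X$ | the instance space |
| $\mathcal F,\mathcal H$ | classes of functions $\mathcal X\to\{\pm1\}$ |
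| $Q$ | a posterior: a finitely supported probability measure on $\mathcal F$ |
| $D_Q(h)$ | the predicate depth of $h$ |
| $R_\nu(h)$ | the error $\Pr_{(x,y)\sim\nu}[h(x)\ne y]$ |
| $d,\ d^*$ | the VC dimension and dual VC dimension of $\mathcal F$ |
| $\mathrm{cap}_\alpha(\mathcal F)$ | the depth capacity of $\mathcal F$ |
| $\mathrm{dist}$ | Hamming distance |
| $\mathsf H,\ \mathsf I$ | entropy and mutual information, in nats |
| $c,\ C$ | positive absolute constants, which may change between statements |

Table 1: Notation.

## 2. Depth Capacity: Definitions and Properties

We use the depth of Gilad-Bachrach and Burges (2013), applied also to functions outside $\mathcal F$.

**Definition 1** *The predicate depth of $h:\mathcal X\to\{\pm1\}$ with respect to $Q$ is*
$$D_Q(h)=\inf_{x\in\mathcal X}\ \Pr_{f\sim Q}[f(x)=h(x)].$$

**Definition 2** *Let $0<\alpha\le1$. A class $\mathcal H$ is $\alpha$-deep for $\mathcal F$ if for every posterior $Q$ on $\mathcal F$ some $h\in\mathcal H$ has $D_Q(h)\ge\alpha$. The depth capacity $\mathrm{cap}_\alpha(\mathcal F)$ is the least VC dimension of such a class, or $\infty$ if there is none.*

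We take posteriors to be finitely supported to avoid questions of measurability. Allowing more posteriors preserves all our lower bounds.

Depth is exactly what is needed to compete with the Gibbs classifier under every distribution. The sufficiency in the next statement is Theorem 4 of Gilad-Bachrach and Burges (2013).

**Theorem 3** ***Depth and the Gibbs Error***

*Let $\lambda\ge1$. The inequality $R_\nu(h)\le\lambda\,E_{f\sim Q}R_\nu(f)$ holds for all $\nu$ if and only if $D_Q(h)\ge1/\lambda$.*

**Proof** If $D_Q(h)\ge1/\lambda$, then $1_{h(x)\ne y}\le\lambda\Pr_{f\sim Q}[f(x)\ne y]$ for all $(x,y)$, and we integrate over $\nu$. For the converse, let $\nu$ be the point mass at $(x,-h(x))$. ■

Thus $\mathrm{cap}_{1/\lambda}(\mathcal F)$ is the least VC dimension of the range of a selection rule that is always within a factor $\lambda$ of the Gibbs error.

The dual VC dimension of $\mathcal F$ is the largest $n$ for which there are $f_1,\dots,f_n\in\mathcal F$ such that $(f_1(x),\dots,f_n(x))$ takes all $2^n$ values as $x$ varies. It satisfies $d^*<2^{d+1}$ (Assouad, 1983). Our main theorem bounds the depth capacity of each individual class.

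**Theorem 4** ***Capacity vs. Dual Dimension***

*Let $\mathcal F$ have VC dimension $d$ and dual VC dimension $2\le d^*<\infty$. For $0<\alpha\le1/2$,*
$$\mathrm{cap}_\alpha(\mathcal F)\ \ge\ \max\left\{d,\ c\,\alpha^5\frac{d^*}{\ln d^*}\right\}.\tag{1}$$
*For $0<\alpha<1/2$ there is a constant $C_\alpha$, depending only on $\alpha$, such that*
$$\mathrm{cap}_\alpha(\mathcal F)\ \le\ C_\alpha\,d\,d^*\ln d^*.\tag{2}$$

For fixed $\alpha<1/2$, the depth capacity is therefore polynomially equivalent to $\max\{d,d^*\}$. The upper bound is a standard sparsification of a majority vote. The new part is (1), which rests on a statement about the Boolean cube.

**Definition 5** *Let $0<\eta<1/2$. A class $\mathcal H$ on $\{\pm1\}^n$ $\eta$-separates $v\in\{\pm1\}^n$ if some $h\in\mathcal H$ satisfies $h(x)=1$ and $h(-x)=-1$ for every $x$ with $\mathrm{dist}(x,v)\le\eta n$.*

**Theorem 6** ***Antipodal Balls***

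*Let $n\ge2$ and $0<\eta<1/2$. If $\mathcal H$ $\eta$-separates a fraction $\delta>0$ of the vectors in $\{\pm1\}^n$, then*
$$\mathrm{VC}(\mathcal H)+1\ \ge\ c\,(\eta\delta)^5\frac{n}{\ln n}.$$

For fixed $\eta$, the two balls occupy an exponentially small part of the cube, and $h$ is unrestricted elsewhere. We prove Theorem 6 in Section 3.

**Proof of Theorem 4** Let $\mathcal H$ be $\alpha$-deep for $\mathcal F$. Taking $Q$ to be a point mass shows that $\mathcal F\subseteq\mathcal H$. Hence $\mathrm{VC}(\mathcal H)\ge d\ge1$.

Put $n=d^*$. Choose $f_1,\dots,f_n\in\mathcal F$ and one instance for each of their $2^n$ sign patterns. Identify these instances with $\{\pm1\}^n$, so that $f_i(x)=x_i$. For a vector $v$ with at least $n/2$ positive entries, let $Q_v$ be uniform on $\{f_i:v_i=1\}$.

Set $\eta=\alpha/3$. If $\mathrm{dist}(x,v)\le\eta n$, then
$$\Pr_{f\sim Q_v}[f(x)=-1]=\Pr_{f\sim Q_v}[f(-x)=1]\le2\eta.\tag{3}$$
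Since $2\eta<\alpha$, a function of depth at least $\alpha$ must equal $1$ at $x$ and $-1$ at $-x$. The restriction of $\mathcal H$ to the cube therefore $\eta$-separates at least half of all vectors. Theorem 6 gives (1).

For (2), put $\varepsilon=1/2-\alpha$. The sets $\{f:f(x)=1\}$, indexed by $x$, form a system of VC dimension $d^*$. By the uniform convergence theorem (Vapnik and Chervonenkis, 1971; Li et al., 2001), for every $Q$ and every $k\ge Cd^*/\varepsilon^2$ there is a list of $k$ members of $\mathcal F$ whose empirical measure is within $\varepsilon$ of $Q$ on all these sets. Take the least odd such $k\ge3$. The majority vote of the list has depth at least $1/2-\varepsilon=\alpha$.

By Sauer's lemma, majority votes of $k$ members of $\mathcal F$ induce at most $(em/d)^{dk}$ labelings of $m\ge d$ points. Their VC dimension is thus $O(dk\ln k)$. ■

### 2.1 Decision Stumps and Margins

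Consider the class of decision stumps $x\mapsto x_i$ on $\{\pm1\}^n$. It has $d=\lfloor\log_2n\rfloor$ and $d^*=n$. Its Bayes classifiers, with ties resolved as $+1$, are homogeneous halfspaces, which have VC dimension at most $n$. Theorem 4 gives the following.

**Conclusion 1** *For the class $\mathcal F$ of $n\ge2$ Boolean decision stumps and $0<\alpha\le1/2$,*
$$c\,\alpha^5\frac n{\ln n}\ \le\ \mathrm{cap}_\alpha(\mathcal F)\ \le\ n.$$

The posteriors responsible for this bound are ordinary ones. The measure $Q_v$ is the Bayesian posterior obtained from the uniform prior after the single noiseless example $(v,1)$.

For this class, every posterior has KL divergence at most $\ln n$ from the uniform prior. The PAC-Bayesian bound for deep classifiers (Gilad-Bachrach and Burges, 2013, Theorem 5) thus has a complexity term of order $\ln n$. By Conclusion 1, a VC bound for the range of the selection rule has an exponentially larger complexity term, however the rule is designed.

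The same holds for margin bounds. We say that $\mathcal H$ *fits* a labeled sample if one of its members labels the whole sample correctly.

**Theorem 7** ***Margins***

*Let $0<\gamma<1$.*

1. *Let $\mathcal H$ be a class on the unit sphere of $\mathbb R^n$, $n\ge2$. Suppose it fits every finite sample for which some unit vector $w$ has $y\,\langle w,x\rangle\ge\gamma$ on all examples. Then $\mathrm{VC}(\mathcal H)\ge c(1-\gamma)^5n/\ln n$.*
2. *Let $\mathcal F$ have dual VC dimension $2\le d^*<\infty$. Suppose $\mathcal H$ fits every finite sample for which some posterior $Q$ has $y\,E_{f\sim Q}f(x)\ge\gamma$ on all examples. Then $\mathrm{VC}(\mathcal H)\ge c(1-\gamma)^5d^*/\ln d^*$.*

**Proof** In both cases $\mathrm{VC}(\mathcal H)\ge1$, since both labels must be fitted at some instance.

For the first part, embed the cube by $x\mapsto x/\sqrt n$ and take $w=v/\sqrt n$. The inner product is $1-2\,\mathrm{dist}(x,v)/n$. So $\mathcal H$ $\eta$-separates every $v$ for $\eta=(1-\gamma)/2$.

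For the second part, use the cube and the posteriors $Q_v$ from the proof of Theorem 4, with $\eta=(1-\gamma)/4$. By (3), the two labeled balls have margin at least $1-4\eta=\gamma$. So $\mathcal H$ $\eta$-separates at least half of all vectors.

Theorem 6 completes both proofs. ■

In particular, on the unit sphere of an infinite-dimensional Hilbert space, no class of finite VC dimension fits all samples of margin $\gamma$.

### 2.2 The Worst Case

We next show that the product $dd^*$ in (2) is necessary. The construction is independent of Theorem 6 and gives a linear dependence on $\alpha$, at the price of a very large domain.

For positive integers $r,t,N$, let $\mathcal X=[r]\times[N]^t$. We call $\{j\}\times[N]^t$ the $j$th block. A function in $\mathcal F_{r,t,N}$ chooses a coordinate $i_j\in[t]$ and a value $u_j\in[N]$ for each block, and sets
$$f(j,x)=1\iff x_{i_j}=u_j.$$

**Theorem 8** ***Equality Tests***

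*For all positive integers $r,t$ there is an $N$ such that $\mathcal F=\mathcal F_{r,t,N}$ has the following properties:*

1. *Its VC dimension is at most $r(1+\log_2t)$.*
2. *If $r\le2^t$, its dual VC dimension is at most $3t$.*
3. *For every $0<\alpha\le1$, $\mathrm{cap}_\alpha(\mathcal F)\ge\alpha rt$.*

We use the following case of the product Ramsey theorem (Graham et al., 1990, Chapter 5). For all $p$ and $L$ there is an $N$ with this property: whenever the $p$-tuples $(P_1,\dots,P_p)$ of two-element subsets of $[N]$ are colored with $L$ colors, there are four-element sets $A_1,\dots,A_p$ such that all tuples with $P_k\subseteq A_k$ for every $k$ have the same color.

**Proof** At most $t$ distinct restrictions of $\mathcal F$ to a block are positive at a given point. If $k\ge1$ points of a block are shattered, then $2^{k-1}\le t$. This proves part 1.

For part 2, consider $k$ functions. If $k_i$ of them test coordinate $i$ in a given block, that block produces at most $\prod_i(1+k_i)\le(1+k/t)^t$ sign patterns. If all $2^k$ patterns occur and $r\le2^t$, then $2^{k/t}\le2(1+k/t)$. Hence $k\le3t$.

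For part 3, choose $N$ by the Ramsey theorem with $p=rt$ and $L=2^{r3^{rt}}$. For $u=(u^1,\dots,u^r)\in([N]^t)^r$, let $Q_u$ choose each $i_j$ uniformly and independently, and test the value $u^j_{i_j}$. Then
$$\Pr_{f\sim Q_u}[f(j,x)=1]=\frac{|\{i:x_i=u^j_i\}|}{t}.\tag{4}$$
Let $\mathcal H$ be $\alpha$-deep for $\mathcal F$, and choose $h_u\in\mathcal H$ of depth at least $\alpha$ for each $Q_u$.

*Reduction to comparison patterns.* A tuple of pairs $P_k=\{a_k<b_k\}$ and a pattern $\omega\in\{<,=,>\}^{rt}$ determine two vectors $z,u\in[N]^{rt}$. We let $(z_k,u_k)$ be $(a_k,b_k)$, $(a_k,a_k)$ or $(b_k,a_k)$ according as $\omega_k$ is $<$, $=$ or $>$. Color the tuple by the list of values $h_u(j,z^j)$ over all $j$ and $\omega$.

Take the sets $A_k$ supplied by the Ramsey theorem, and rename the elements of each as $1,2,3,4$ in increasing order. There are then functions $g_j:\{<,=,>\}^t\to\{\pm1\}$ such that
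$$h_u(j,x)=g_j(\omega(x,u^j))\qquad\text{for all }u\in\{2,3\}^{rt},\ x\in\{1,2,3,4\}^t,\tag{5}$$
where $\omega(x,u^j)$ lists the coordinatewise comparisons. To see this, let $z$ be $u$ with its $j$th block replaced by $x$. Take $P_k=\{z_k,u_k\}$ when $z_k\ne u_k$, and $P_k=\{u_k,4\}$ otherwise. Then $h_u(j,x)$ is an entry of the common color, at a position that depends only on $j$ and $\omega(x,u^j)$.

*Finding a shattered set.* Let $\mathrm{Eq}(\omega)$ be the set of positions at which $\omega$ has the symbol $=$. Let $x(\omega)$ have entry $1$, $2$ or $4$ where $\omega$ has $<$, $=$ or $>$, respectively. This point realizes $\omega$ against the vector $(2,\dots,2)$. By (4), $g_j(\omega)=-1$ if $\mathrm{Eq}(\omega)$ is empty, and $g_j(\omega)=1$ if $t-|\mathrm{Eq}(\omega)|<\alpha t$.

Call $E\subseteq[t]$ *negative* for block $j$ if $g_j(\omega)=-1$ whenever $\mathrm{Eq}(\omega)\subseteq E$. The empty set is negative. Choose a maximal negative set $E_j$, and note that $t-|E_j|\ge\alpha t$. By maximality, for each $i\notin E_j$ there is a pattern $\omega^{j,i}$ with
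$$g_j(\omega^{j,i})=1,\qquad i\in\mathrm{Eq}(\omega^{j,i})\subseteq E_j\cup\{i\}.$$

We claim that the points $(j,x(\omega^{j,i}))$, for $j\in[r]$ and $i\notin E_j$, are shattered. Given sets $J_j\subseteq[t]\setminus E_j$, let $u^j$ equal $2$ on $E_j\cup J_j$ and $3$ elsewhere. If $i\in J_j$, the comparison pattern of $x(\omega^{j,i})$ against $u^j$ is $\omega^{j,i}$, so (5) gives the label $1$. If $i\notin J_j$, all equalities lie in $E_j$, so the label is $-1$. There are at least $\alpha rt$ such points. ■

**Conclusion 2** *For every $d\ge1$ there is a class $\mathcal F$ on a finite domain, of VC dimension at most $d$, with*
$$\mathrm{cap}_\alpha(\mathcal F)\ge\alpha\,2^{d-1}\qquad\text{for all }0<\alpha\le1.$$
*For integers $d,q$ with $3+3\log_2d\le q\le2^d$, there is a class of VC dimension at most $d$ and dual VC dimension at most $q$ with*
$$\mathrm{cap}_\alpha(\mathcal F)\ge\frac{\alpha\,d\,q}{12\log_2q}\qquad\text{for all }0<\alpha\le1.$$

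**Proof** For the first claim, take $r=1$ and $t=2^{d-1}$. For the second, take $t=\lfloor q/3\rfloor$ and $r=\lfloor d/(1+\log_2t)\rfloor$. Then $1\le r\le d\le2^t$, $t\ge q/6$ and $r\ge d/(2\log_2q)$. ■

Together with (2) and $d^*<2^{d+1}$, this places the worst-case depth capacity between $\alpha2^{d-1}$ and $O(d^22^d)$ for fixed $\alpha<1/2$. By Theorem 3, for the first class above, a selection rule whose range has VC dimension $D$ cannot guarantee a ratio to the Gibbs error below $2^{d-1}/D$.

There is also a consequence for proper learning. A class has *dual Helly number* at most $k$ if every finite sample that it cannot fit has a subsample of size at most $k$ that it cannot fit. A small value yields nearly optimal proper learners (Bousquet et al., 2020), so one might try to reduce it by enlarging the class.

**Conclusion 3** *Let $\mathcal F$ be the first class in Conclusion 2. If $\mathcal H\supseteq\mathcal F$ has dual Helly number at most $k$, where $k\ge1$, then $k\cdot\mathrm{VC}(\mathcal H)\ge2^{d-1}$.*

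**Proof** Given $Q$, form the sample of all $(x,y)$ with $\Pr_{f\sim Q}[f(x)\ne y]<1/k$. By a union bound, $\mathcal F$ fits any $k$ of these examples. So some $h\in\mathcal H$ fits them all. No pair $(x,-h(x))$ belongs to the sample, which means that $D_Q(h)\ge1/k$. Apply Conclusion 2 with $\alpha=1/k$. ■

## 3. Separating Antipodal Balls

We now prove Theorem 6. Suppose that a function $g_v$ is assigned to every $v\in\{\pm1\}^n$. We draw $v$ uniformly and build an instance $X$ one coordinate at a time. We want $X$ to be close to $v$, while $g_v(X)$ has nearly the expectation it would have on an independent uniform instance. This is impossible if $g_v$ has mean zero and equals $1$ near $v$.

At each step, we approximate $g_v$ on the remaining subcube by a function from a short list. The new coordinate is exactly unbiased given this approximation, so the expected prediction hardly moves. An index into a short list says little about a random coordinate of $v$, so the new coordinate can still agree with $v$ most of the time. The difficulty is that the list changes at every step and our own choices leak information about $v$. We must show that the total leak stays small.

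A *subcube* is a subset of $\{\pm1\}^n$ obtained by fixing some coordinates. We write $E_S$ for the uniform average over a subcube $S$.

**Definition 9** *A family of functions $g_v:\{\pm1\}^n\to[-1,1]$, indexed by $v\in\{\pm1\}^n$, is $(\varepsilon,B)$-simple if for every subcube $S$ there is a list of at most $e^B$ functions on $S$ such that each $g_v$ satisfies $E_S|g_v-T|\le\varepsilon$ for some $T$ in the list.*

**Theorem 10** ***The Coupling Theorem***

*Let $0<\theta\le1/2$ and $1\le B\le\theta^5n/1200$, and let $(g_v)$ be $(\varepsilon,B)$-simple. Let $v$ and $U$ be independent and uniform on $\{\pm1\}^n$. The output $X$ of Algorithm 1 has the following properties:*

1. *$|E\,g_v(X)-E\,g_v(U)|\le n\varepsilon$.*
2. *$E\,\mathrm{dist}(X,v)\le3\theta n$.*

The algorithm uses the function
$$\psi(u,b)=(1-\theta)\frac{u-b}{1+|b|},\qquad u\in\{\pm1\},\ b\in[-1,1].$$
Considering the two signs of $b$ separately shows that
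$$|\psi(u,b)|\le1-\theta,\qquad\psi(u,0)=(1-\theta)u,\qquad|\psi(u,b)-\psi(u,b')|\le2|b-b'|.\tag{6}$$

---

**Algorithm 1** Centered Coupling

**Inputs:**

- A uniformly random $v\in\{\pm1\}^n$ and a parameter $\theta$.
- An $(\varepsilon,B)$-simple family, with a fixed ordered list for each subcube.

**Output:**

- An instance $X\in\{\pm1\}^n$.

**Details:** Put $m=\lceil\theta n\rceil$ and $K=n-m$. Start with the empty history $W_0$. For $k=0,\dots,K-1$:

1. Let $R_k$ be the set of unassigned coordinates. Let $S_k$ be the subcube determined by the assigned coordinates of $X$.
2. Let $T_k$ be the first function in the list for $S_k$ with $E_{S_k}|g_v-T_k|\le\varepsilon$.
3. Draw $i$ uniformly from $R_k$, and put $b_k=E[v_i\mid W_k,T_k,i]$.
4. Draw a sign $X_i$ with mean $\psi(v_i,b_k)$.
5. Obtain $W_{k+1}$ by appending $(i,v_i,X_i)$ to $W_k$.

Fill the remaining $m$ coordinates with independent uniform signs.

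---

Every draw uses fresh randomness. The conditional expectation in step 3 refers to the joint law already constructed, so the definition is not circular. Given $W_k$, the index $i$ is independent of $v$, and $T_k$ is a function of $v$ with at most $e^B$ values. Below, $i$ always denotes the index drawn in round $k$.

We prove the theorem through three lemmas, all under its assumptions. The first controls the expected prediction.

**Lemma 11** *$|E\,g_v(X)-E\,g_v(U)|\le n\varepsilon$.*

**Proof** Let $M_k=E_{S_k}g_v$. Then $EM_0=E\,g_v(U)$ and $EM_K=E\,g_v(X)$. Fixing one coordinate gives
$$M_{k+1}-M_k=X_i\,E_{x\in S_k}[x_i\,g_v(x)].$$
Replacing $g_v$ by $T_k$ changes the right side by at most $\varepsilon$. After the replacement its expectation is zero, because $E_{x\in S_k}[x_iT_k(x)]$ is determined by $(W_k,T_k,i)$, and
$$E[X_i\mid W_k,T_k,i]=(1-\theta)\frac{b_k-b_k}{1+|b_k|}=0.$$
Summing over $k$ proves the claim. ■

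To control the distance, we measure how much is known about the unassigned coordinates of $v$. For $0\le s\le n-k$, let $J$ be a uniformly random $s$-element subset of $R_k$, drawn with fresh randomness, and define
$$\phi_k(s)=s\ln2-\mathsf H(v_J\mid W_k,J).$$
We also put
$$\Delta_k=\phi_k(n-k),\qquad a_k=\phi_k(1),\qquad e_k=\ln2-\mathsf H(v_i\mid W_k,T_k,i).$$
These quantities are nonnegative, $\Delta_0=0$, and $e_k-a_k=\mathsf I(v_i;T_k\mid W_k,i)$.

The next lemma charges the leak in one round only to what $T_k$ reveals about $v_i$ beyond the history.

**Lemma 12** *For $0\le k<K$ and $1\le s\le n-k$,*
$$\phi_k(s)\le a_k+\phi_{k+1}(s-1),\tag{7}$$
$$\Delta_{k+1}\le\Delta_k-a_k+\frac8\theta(e_k-a_k).\tag{8}$$

**Proof** Generate $J$ as $\{i\}\cup J'$, where $J'$ is a uniformly random $(s-1)$-element subset of $R_{k+1}$. Given $W_k$, the pair $(i,J')$ is independent of $v$. The chain rule gives
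$$\mathsf H(v_J\mid W_k,J)=\mathsf H(v_i\mid W_k,i)+\mathsf H(v_{J'}\mid W_{k+1},J')+\mathsf I(v_{J'};X_i\mid W_k,i,v_i,J').$$
Dropping the last term proves (7). Taking $s=n-k$ gives
$$\Delta_{k+1}\le\Delta_k-a_k+\mathsf I(v;X_i\mid W_k,i,v_i).\tag{9}$$

Write $\mathrm{kl}(p,q)$ for the KL divergence between random signs with means $p$ and $q$. Pinsker's inequality and the bound of KL divergence by $\chi^2$ divergence give
$$\frac{(p-q)^2}2\le\mathrm{kl}(p,q),\qquad\mathrm{kl}(p,q)\le\frac{(p-q)^2}{1-q^2}\quad(|q|<1).\tag{10}$$

Let $\bar b_k=E[v_i\mid W_k,i]$. A conditional mutual information is at most the expected divergence from any reference law that depends only on the conditioning variables. In (9), take as reference the sign with mean $\psi(v_i,\bar b_k)$. By (6), (10) and $1-(1-\theta)^2\ge\theta$,
$$
\begin{aligned}
\mathsf I(v;X_i\mid W_k,i,v_i)
&\le E\,\mathrm{kl}\big(\psi(v_i,b_k),\psi(v_i,\bar b_k)\big)\\
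&\le\frac4\theta E(b_k-\bar b_k)^2
\le\frac8\theta E\,\mathrm{kl}(b_k,\bar b_k).
\end{aligned}
$$
The last expectation is $\mathsf I(v_i;T_k\mid W_k,i)=e_k-a_k$. This proves (8). ■

Each round may use a new approximation carrying $B$ nats. Nevertheless, the total information about the coordinates being copied is bounded independently of $n$.

**Lemma 13** *$\sum_{k<K}e_k\le576\,B/\theta^3$.*

**Proof** Put $A=\sum_{k<K}a_k$ and $\Lambda=\sum_{k<K}(e_k-a_k)$. Summing (8) gives
$$A+\Delta_K\le\frac8\theta\Lambda.\tag{11}$$

Let $s=\lfloor\theta^2n/16\rfloor$. The assumption on $B$ implies $\theta^2n\ge16$, so
$$\theta^2n/32\le s\le\theta m/16.$$
For a uniformly random $s$-element subset $J$ of $R_k$, subadditivity of entropy and $\mathsf H(T_k\mid W_k)\le B$ give
$$s\,e_k\le s\ln2-\mathsf H(v_J\mid W_k,T_k,J)\le\phi_k(s)+B.\tag{12}$$

Han's inequality (Han, 1978) states that the average entropy of an $s'$-element subset of $m$ random variables is at least $s'/m$ times their joint entropy. Hence $\phi_K(s')\le(s/m)\Delta_K$ for every $s'\le s$. Iterate (7) until either the subset size reaches $0$ or the round reaches $K$. This yields
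$$\phi_k(s)\le\sum_{\ell=k}^{\min\{k+s,K\}-1}a_\ell\ +\ 1_{k+s>K}\,\frac sm\Delta_K.$$
When we sum over $k<K$, each $a_\ell$ occurs at most $s$ times, and so does the last term. Combining this with (12),
$$A+\Lambda=\sum_{k<K}e_k\le\frac{nB}s+A+\frac sm\Delta_K.$$

The term $A$ cancels. By (11) and $s/m\le\theta/16$, the last term is at most $\Lambda/2$. Therefore $\Lambda\le2nB/s\le64B/\theta^2$. Using (11) once more, $A+\Lambda\le9\Lambda/\theta\le576B/\theta^3$. ■

**Proof of the Coupling Theorem (Theorem 10)** Part 1 is Lemma 11. For part 2, (6) shows that in round $k$,
$$\Pr[X_i\ne v_i]=\frac{1-E[v_i\,\psi(v_i,b_k)]}2\le\frac\theta2+E|b_k|.$$
Since $e_k=E\,\mathrm{kl}(b_k,0)$, (10) gives $Eb_k^2\le2e_k$. By the Cauchy–Schwarz inequality and Lemma 13,
$$\sum_{k<K}E|b_k|\le\sqrt{2n\sum_{k<K}e_k}\le\sqrt{\frac{1152\,nB}{\theta^3}}\le\theta n.$$
The last $m$ coordinates contribute $m/2\le\theta n$ expected disagreements. The total is at most $\theta n/2+\theta n+\theta n\le3\theta n$. ■

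### 3.1 From the Coupling to the VC Dimension

Classes of small VC dimension give simple families, by the following packing bound.

**Theorem 14** ***Haussler, 1995***

*Let $\mathcal H$ have VC dimension $D$, let $\mu$ be a probability measure on its domain, and let $0<\tau\le1$. There is a set of at most $e(D+1)(2e/\tau)^D$ members of $\mathcal H$ such that every $h\in\mathcal H$ disagrees with one of them on a set of $\mu$-measure at most $\tau$.*

**Proof of Theorem 6** Let $D=\mathrm{VC}(\mathcal H)$. For every separated $v$, choose $h_v$ as in Definition 5 and put
$$g_v(x)=\frac{h_v(x)-h_v(-x)}2.$$
For all other $v$, put $g_v=0$. Each $g_v$ is odd, so $E\,g_v(U)=0$.

Given a subcube $S$, apply Theorem 14 with $\tau=n^{-2}$ to the equal mixture of the uniform measures on $S$ and $-S$. If two classifiers disagree with probability at most $\tau$ under this mixture, their odd parts have mean absolute difference at most $2\tau$ on $S$. After adding the zero function, we obtain a list of size at most
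$$1+e(D+1)(2en^2)^D\le(4en^2)^{D+1}.$$
Thus $(g_v)$ is $(2/n^2,B)$-simple with $B=(D+1)\ln(4en^2)\ge1$.

Set $\theta=\eta\delta/12$, and suppose that $B\le\theta^5n/1200$. Let $X$ be given by Theorem 10. If $v$ is separated and $\mathrm{dist}(X,v)\le\eta n$, then $g_v(X)=1$. Both parts of that theorem, together with Markov's inequality, give
$$\frac2n\ \ge\ E\,g_v(X)\ \ge\ \delta-2\Pr[\mathrm{dist}(X,v)>\eta n]\ \ge\ \delta-\frac{6\theta}\eta=\frac\delta2.$$
However, $B\ge1$ implies $\delta\ge\theta^5\ge1200/n$, a contradiction. Hence
$$(D+1)\ln(4en^2)>\frac{(\eta\delta/12)^5\,n}{1200},$$
which proves the theorem. ■

## 4. Relation to Previous Work

The results lie between hypothesis selection and the theory of partial concept classes. We discuss both, and then the origins of the proof ideas.

### 4.1 Depth, Ensembles and Distillation

Predicate depth and its comparison with the Gibbs error are due to Gilad-Bachrach and Burges (2013). Their existence result for log-concave posteriors over linear classifiers uses the mean voter theorem of Caplin and Nalebuff (1991). We consider arbitrary classes and posteriors, and allow the selected classifier to leave the class.

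The sparsification in (2) is the one used by Moran and Yehudayoff (2016) for sample compression, where it is the source of an exponential dependence on the VC dimension. Conclusion 2 shows that, for the capacity needed to attain a fixed depth below $1/2$, no other representation improves on it in the worst case by more than logarithmic factors in $d^*$. We make no claim about the size of compression schemes.

Distillation also replaces an ensemble by a single model (Buciluă et al., 2006; Hinton et al., 2015). For example, Altabaa et al. (2026) fit one member of a class to the labels that an ensemble assigns to unlabeled data. Such guarantees refer to a given distribution of instances. Depth is a guarantee for all distributions at once.

### 4.2 Partial Concept Classes

The nearly unanimous votes of a posterior form a partial function. An $\alpha$-deep class is a *disambiguation* of these partial functions in the sense of Alon et al. (2021). They constructed a partial class of VC dimension one with no disambiguation of finite VC dimension, and asked whether large-margin linear separators have a disambiguation whose VC dimension depends only on the margin. Theorem 7 answers this question.

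Topological arguments gave lower bounds for other measures of a disambiguation. Hatami et al. (2023) treated sign-rank, and Blondal et al. (2025) showed that the Littlestone dimension must be unbounded. Both measures dominate the VC dimension, so those results do not bound it from below. Chornomaz et al. (2025) related margin disambiguation to a topological invariant, the spherical dimension. We know of no earlier unbounded lower bound on the VC dimension at a fixed margin.

### 4.3 Enlarging a Class

Kane et al. (2019) and Bousquet et al. (2020) identified Helly-type parameters as obstacles to proper learning. The projection number in the latter work also concerns finding a member of the class that follows nearly unanimous votes. Chase et al. (2024) showed that the dual VC dimension obstructs embedding a class into an extremal class of comparable VC dimension. Theorem 4 finds the same obstruction for depth, with no structural assumption on the larger class.

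### 4.4 Proof Techniques

Fang et al. (2024) used Ramsey's theorem to impose symmetry in lower bounds for constant-cost communication. Theorem 8 uses it in a similar way. Its last step, which finds many sensitive coordinates in any completion of a gap function, resembles arguments for pseudodeterministic query complexity (Goldwasser et al., 2021).

Fixing coordinates while tracking an entropy deficiency is familiar from lifting theorems (Raz and McKenzie, 1999; Göös et al., 2017). The cancellation in Lemma 13 is related to the chain-rule argument of correlation rounding (Raghavendra and Tan, 2012). Our addition is to center each new coordinate on the current approximation of the classifier, and to bound the information that this centering leaks.

## 5. Discussion

We have shown that the dual VC dimension governs the capacity needed to replace every posterior by a deterministic classifier of comparable error. This cost can be exponential in the VC dimension, even for decision stumps and posteriors formed from one example. It follows that the generalization bounds obtained from depth or from margins cannot in general be recovered by bounding the VC dimension of a fixed class that contains the selected classifiers.

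The lower bounds concern depth at every instance. They do not apply to the $\delta$-insensitive depth of Gilad-Bachrach and Burges (2013) with a fixed $\delta>0$. For a given distribution of instances and a fixed $\alpha<1/2$, Hoeffding's inequality shows that some vote of $O(\log(2/\delta))$ hypotheses has depth at least $\alpha$ outside a set of measure $\delta$.

Several questions remain. We do not know whether the logarithm in Theorem 6 is needed, and we have not determined the best dependence on $\alpha$ in (1). It is also open whether every class of finite VC dimension has an enlargement of finite VC dimension that provides some fixed positive depth for all posteriors over the enlargement itself.
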